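\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\textbf{The trade-off between the two error constants of completely perturbed low-rank matrix recovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Huang, Wang, Zhang and Wang bounded the error of completely perturbed Schatten $p$-minimization, $0<p<1$, by
$C_1'r^{1-p/2}(\epsilon')^p+C_2'\|X_{[r]^c}\|_p^p$, where $\epsilon'$ is the total noise level and $C_2'\ge2$. We determine how small $C_2'$ can be for a given $C_1'$. We allow every decoder and every random measurement operator of bounded average gain, and require the bound for each fixed $n\times n$ matrix with probability $2/3$. Suppose there are $M=anr$ measurements with $a_0(p)\le a\le(n/r)^{1/5}$, and that $C_1'$ exceeds a constant depending on $p$. Then, up to factors depending only on $p$, the least value of $C_2'-1$ is
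\[
a^{-4/(2+p)}+a^{-1-p}/(C_1')^2 .
\]
The second term is caused by the perturbation. For fixed $C_1'$ it dominates exactly when $p<(\sqrt{17}-3)/2$. The lower bound covers all restricted isometries. The operator that attains it is not required to be one.
\end{quote}

\section{Introduction}

Low-rank matrix recovery seeks an approximately low-rank matrix $X\in\R^{n\times n}$ from observations
\begin{equation}
\hat y=\A(X)+z\in\R^M,
\end{equation}
where $\A$ is linear and $z$ is noise. In the completely perturbed model of Herman and Strohmer \cite{HS}, the decoder holds only $\hat\A=\A+\mathcal E$. From its point of view $\hat y=\hat\A(X)+e$, where the total noise $e=z-\mathcal E(X)$ satisfies $\|e\|_2\le\epsilon'$ and may depend on both the operator and the signal.

For this model, Huang, Wang, Zhang and Wang \cite{HWZW} studied the nonconvex program
\begin{equation}\label{prog}
\min_Z\|Z\|_p^p\quad\text{s.t.}\quad\|\hat\A(Z)-\hat y\|_2\le\epsilon',\qquad 0<p<1 .
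\end{equation}
They assumed a restricted isometry property (RIP) and that the best rank-$r$ approximation $X_{[r]}$ dominates the tail $X_{[r]^c}=X-X_{[r]}$. They proved that a minimizer $X^*$ obeys
\begin{equation}\label{src}
\|X-X^*\|_p^p\le C_1'r^{1-p/2}(\epsilon')^p+C_2'\|X_{[r]^c}\|_p^p,
\end{equation}
with explicit constants and $C_2'\ge2$. Unperturbed bounds of this type appear in \cite{CK,MBS}. The matrix $X_{[r]}$ itself has error $\|X_{[r]^c}\|_p^p$, so $C_2'-1$ is the relative price of compressing $X$. We ask which pairs $(C_1',C_2')$ can be achieved by any method with $M$ measurements.

The closest earlier work concerns exact measurements. Price and Woodruff \cite{PW} showed that $(1+\varepsilon)$-approximate $k$-sparse recovery in $\ell_p$, $p\in\{1,2\}$, takes $k\varepsilon^{-p/2}$ measurements up to logarithmic factors. We borrow their idea of paying for the error on the leading part by recovering some of the tail, and the shape of their hard instance, an undetectable head above a flat tail. For matrices in the Frobenius norm, two-sided sketches are analysed in \cite{CW,TYUC}. Li and Woodruff \cite{LW} treat Schatten norms with $p\ge1$, but measure running time with full access to the matrix. Yang \cite{Y} studies sketches that estimate the value of a Schatten norm. We know of no earlier result that determines the best $C_2'$ for $p<1$, or that relates it to $C_1'$.

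Our contributions are as follows. They hold in the model of Definition \ref{def}, for $a=M/(nr)$ between a constant and $(n/r)^{1/5}$. First, every method with $C_1'\ge1$ satisfies
\[
C_2'-1\ge c\,a^{-4/(2+p)}\qquad\text{and}\qquad (C_2'-1)(C_1')^2\ge c\,a^{-1-p}.
\]
Second, for every $C_1'$ above a constant we construct a method that matches the stronger of these two bounds up to a constant factor. Third, we deduce a transition at $p_*=(\sqrt{17}-3)/2$. Above $p_*$, a bounded noise constant is compatible with the optimal rate for exact data. Below $p_*$, it requires polynomially more measurements.

Section 2 states the results and Section 3 proves them. Section 4 tabulates the exponents, and Section 5 concludes.

\section{Notation and main results}

Throughout, $0<p<1$. We write $\sigma_j(W)$ for the decreasing singular values and $\|W\|_p^p=\sum_j\sigma_j(W)^p$. The spectral, Frobenius and nuclear norms are $\|W\|$, $\|W\|_F$ and $\|W\|_*$. Positive constants $c,C$ depend only on $p$ and may change from line to line. Only the operator held by the decoder matters below, so we write $\A$ for $\hat\A$ and $\epsilon$ for $\epsilon'$.

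\begin{definition}\label{def}
A scheme with $M$ measurements is a random pair $(\A,\Delta)$. Here $\Delta:\R^M\times[0,\infty)\to\R^{n\times n}$ is measurable, and $\A:\R^{n\times n}\to\R^M$ is linear with
\begin{equation}\label{power}
\sum_{i,j}\|\A(e_ie_j^\top)\|_2^2\le2n^2 .
\end{equation}
The scheme has constants $(C_1',C_2')$ if, for each fixed $X$ and $\epsilon\ge0$, with probability at least $2/3$ the bound
\begin{equation}\label{goal}
\|X-\Delta(\A(X)+e,\epsilon)\|_p^p\le C_1'r^{1-p/2}\epsilon^p+C_2'\|X_{[r]^c}\|_p^p
\end{equation}
holds for all $e$ with $\|e\|_2\le\epsilon$. The rank of the output is unrestricted.
\end{definition}

Condition \eqref{power} fixes the scale on which noise is measured, as in \cite{CD}. Every operator with restricted isometry constant $\delta_1\le1$ satisfies it.

\begin{theorem}\label{low}
There are $a_0,c>0$, depending only on $p$, with the following property. Let $a=M/(nr)$ satisfy $a_0\le a\le(n/r)^{1/5}$. Then every scheme with $M$ measurements and constants $(C_1',C_2')$, $C_1'\ge1$, satisfies
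\begin{equation}
C_2'-1\ge c\Big(a^{-4/(2+p)}+\frac{a^{-1-p}}{(C_1')^2}\Big).
\end{equation}
The bound $C_2'-1\ge c\,a^{-4/(2+p)}$ holds even if \eqref{goal} is required only for $\epsilon=0$.
\end{theorem}

\begin{theorem}\label{up}
There are $a_0,C>0$, depending only on $p$, with the following property. If $a_0\le a=M/(nr)\le(n/r)^{1/5}$ and $C_1'\ge C$, then some scheme with $M$ measurements has constants $(C_1',C_2')$ with
\begin{equation}
C_2'-1\le C\Big(a^{-4/(2+p)}+\frac{a^{-1-p}}{(C_1')^2}\Big).
\end{equation}
\end{theorem}

Solving for $a$, and padding with zero measurements where necessary, gives the following.

\begin{corollary}\label{cor}
Fix $p$ and $C_1'\ge C$. For sufficiently small $\varepsilon>0$ and $n\ge r\varepsilon^{-5}$, the least number of measurements that achieves $C_2'=1+\varepsilon$ is of order
\[
nr\,\varepsilon^{-\gamma(p)},\qquad\gamma(p)=\max\Big\{\frac{2+p}{4},\ \frac1{1+p}\Big\},
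\]
with constants depending on $p$ and $C_1'$. If only exact data are considered, it is of order $nr\,\varepsilon^{-(2+p)/4}$. The two exponents differ exactly when $p<p_*=(\sqrt{17}-3)/2$.
\end{corollary}

\begin{remark}
The proofs follow one mechanism. A flat tail of rank $d$, with singular values $1$ and $\theta=M/(nd)\ll1$, hides a head with singular values of order $\theta^{-1/2}$. The decoder can compensate by subtracting about $\theta d$ rank-one terms of size $\sqrt\theta$ from the tail, each of which gains about $\theta$. If the perturbation tilts the row and column spaces of the tail by an angle $\mu$, each term also creates a new singular value of size $\mu^2\sqrt\theta$. Its $p$-th power cancels the gain once $\mu^{2p}\gg\theta^{1-p/2}$.
\end{remark}

\begin{remark}
A deterministic operator with a guarantee for all $X$ is a special case of Definition \ref{def}. For such an operator and $r\ge2$, the dominance condition on $X_{[r]}$ in \cite{HWZW} does not evade Theorem \ref{low}. One runs the proof with $r-1$ in place of $r$, and adds to the hard instance a fixed, sufficiently large rank-one matrix known to the decoder.
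\end{remark}

\begin{remark}
The factor $2$ in \eqref{src} is easy to remove. In \cite{HWZW} it is also shown that $\|X-X^*\|_F^p\le C_1\epsilon^p+C_2r^{p/2-1}\|X_{[r]^c}\|_p^p$. By Lemma \ref{trunc} below, the truncated minimizer $X^*_{[r]}$ then has constants $(5C_1,1+5C_2)$. Our scheme for Theorem \ref{up} is different. It uses row and column sketches that are not restricted isometries, and we make no claim about its running time.
\end{remark}

\section{Proofs of the main results}

We use the following standard facts \cite{B}: the inequality $\|W+E\|_p^p\le\|W\|_p^p+\|E\|_p^p$, H\"older's inequality for Schatten quasi-norms, Weyl's inequality $\sigma_{i+j-1}(W+E)\le\sigma_i(W)+\sigma_j(E)$, and Mirsky's inequality
\[
\sum_{j\le k}(\sigma_j(W+E)-\sigma_j(W))^2\le\|E_{[k]}\|_F^2 .
\]
We also use the usual bounds for extreme singular values of Gaussian matrices \cite{V}, and the Chevet--Gordon inequality
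\begin{equation}\label{chevet}
\E\|A\Omega B\|\le\|A\|\|B\|_F+\|A\|_F\|B\|
\end{equation}
for a standard Gaussian matrix $\Omega$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{known}
{\rm(i) \cite{CP}} Let $0<\delta<1$, and let $\G:\R^{n\times n}\to\R^q$ have i.i.d.\ $N(0,1/q)$ entries, with $q\ge C(\delta)nk$. With probability at least $0.999$, we have $|\|\G(W)\|_2^2-\|W\|_F^2|\le\delta\|W\|_F^2$ for all $W$ of rank at most $k$.

{\rm(ii) \cite{CEMMP,MM}} Let $W$ be fixed, and let $G$ have $q\ge Ck$ columns and i.i.d.\ $N(0,1/q)$ entries. With probability at least $0.999$, every rank-$k$ orthogonal projection $P$ satisfies
\[
\tfrac12\|(I-P)W\|_F^2\le\|(I-P)WG\|_F^2\le\tfrac32\|(I-P)W\|_F^2 .
\]
\end{lemma}

\begin{lemma}\label{trunc}
For all $X,\tilde X$ and $k$,
\[
\|X-\tilde X_{[k]}\|_p^p\le\|X_{[k]^c}\|_p^p+5k^{1-p/2}\|(X-\tilde X)_{[k]}\|_F^p .
\]
\end{lemma}

\begin{proof}
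Put $E=X-\tilde X$ and $b=k^{1-p/2}\|E_{[k]}\|_F^p$. Let $P,Q$ project onto the top $k$ left and right singular vectors of $\tilde X$. The matrix $N=PE+P^\perp EQ$ satisfies $\|N\|_p^p\le2b$, and $X-N=\tilde X_{[k]}+P^\perp XQ^\perp$. The last two summands have orthogonal row spaces and orthogonal column spaces. Hence, by Mirsky's inequality,
\[
\|P^\perp XQ^\perp\|_p^p\le\|X\|_p^p+2b-\|\tilde X_{[k]}\|_p^p\le\|X_{[k]^c}\|_p^p+3b .
\]
It remains to note that $X-\tilde X_{[k]}=P^\perp XQ^\perp+N$.
\end{proof}

For the lower bound we compare $\|W\|_p^p$ with the smooth functions
\[
\Psi_\lambda(W)=\tfrac p2(1+\lambda)\log\det(I+W^\top W/\lambda),\qquad
\nabla\Psi_\lambda(W)=p(1+\lambda)W(\lambda I+W^\top W)^{-1}.
\]

\begin{lemma}\label{scalar}
There are $\lambda_0,\lambda_1,c_*,t_1>0$, depending only on $p$, with the following property. Let $Y$ have rank $d$ and nonzero singular values in $[1-\zeta,1+\zeta]$, where $\zeta\le1/2$. For every $Z$, one of the functions $\Psi\in\{\Psi_{\lambda_0},\Psi_{\lambda_1}\}$ satisfies
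\[
\|Z\|_p^p-\|Y\|_p^p\ge\Psi(Z)-\Psi(Y)+c_*\Theta+\frac12\sum_{j\le d,\ \sigma_j(Z)\ge t_1}\sigma_j(Z)^p-Cd\zeta^2,
\]
where $\Theta=\sum_{j>d}\min\{\sigma_j(Z),1\}^p$.
\end{lemma}

\begin{proof}
Let $h_\lambda(t)=t^p-\frac p2(1+\lambda)\log(1+t^2/\lambda)$. Then $h_\lambda'$ has the sign of
\[
g_\lambda(t)=\lambda+t^2-(1+\lambda)t^{2-p}.
\]
This function first decreases and then increases, with $g_\lambda(0)>0$ and $g_\lambda(1)=0$. The value $h_\lambda(1)$ increases strictly with $\lambda$, from $-\infty$ to $1-p/2$. Let $\lambda_0$ be its zero.

By Rolle's theorem, $g_{\lambda_0}$ has another zero in $(0,1)$, so $g_{\lambda_0}'(1)>0$. Thus, for all $\lambda$ near $\lambda_0$, the function $h_\lambda$ increases, then decreases until $t=1$, and then increases. In particular $h_{\lambda_0}\ge0$.

Choose $t_0<1<t_1$ such that, for all $\lambda$ near $\lambda_0$,
\[
h_\lambda(t)\ge t^p/2\ \text{ on }[0,t_0],\qquad h_\lambda(t)-h_\lambda(1)\ge t^p/2\ \text{ on }[t_1,\infty).
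\]
Then choose $\lambda_1>\lambda_0$ so close to $\lambda_0$ that $0<h_{\lambda_1}(1)\le t_0^p/2$. It follows that $h_{\lambda_1}\ge h_{\lambda_1}(1)$ on $[t_0,\infty)$.

Take $h=h_{\lambda_0}$ if $\sigma_d(Z)\le t_0$, and $h=h_{\lambda_1}$ otherwise. In both cases $h(\sigma_j(Z))\ge h(1)$ for $j\le d$, with surplus $\sigma_j(Z)^p/2$ when $\sigma_j(Z)\ge t_1$. In both cases also $h(\sigma_j(Z))\ge c_*\min\{\sigma_j(Z),1\}^p$ for $j>d$. Finally, $h'(1)=0$ gives $\sum_jh(\sigma_j(Y))\le dh(1)+Cd\zeta^2$.
\end{proof}

\begin{lemma}\label{corner}
Let $\Psi\in\{\Psi_{\lambda_0},\Psi_{\lambda_1}\}$. Then $\|\nabla\Psi\|\le C_\Psi$ for a constant $C_\Psi$, and $\nabla\Psi$ is $C$-Lipschitz in the Frobenius norm. If $\|W\|\le3$ and $F=PFQ$ for orthogonal projections $P,Q$, then, however large $F$ is,
\[
\Psi(W-F)\ge\Psi(W)-C\|P\nabla\Psi(W)Q\|_F^2 .
\]
\end{lemma}

\begin{proof}
By rescaling, it suffices to treat $\log\det(I+W^\top W)=\log\det J(W)$ for bounded $W$, where
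\[
J(W)=\begin{pmatrix}I&W\\-W^\top&I\end{pmatrix},\qquad
J(W)^{-1}=\begin{pmatrix}(I+WW^\top)^{-1}&-B\\B^\top&(I+W^\top W)^{-1}\end{pmatrix}.
\]
Here $B=W(I+W^\top W)^{-1}$ is half the gradient. Since $\|J(W)^{-1}\|\le1$ for every $W$, the first two claims follow, the second by the resolvent identity.

Let $N$ be the compression of $J(W)^{-1}$ to $\operatorname{ran}P\oplus\operatorname{ran}Q$. Its symmetric part is a block diagonal matrix $S=\operatorname{diag}(S_1,S_2)\succeq(1+\|W\|^2)^{-1}I$. With $B_0=S_1^{-1/2}PBQS_2^{-1/2}$ we have $\det N=\det S\det(I+B_0^\top B_0)$.

The matrix $\Omega=J(W-F)-J(W)$ is skew-symmetric and supported on the same subspace. Adding a skew-symmetric matrix to a positive definite one does not decrease the determinant. The symmetric part of $N^{-1}$ is $N^{-1}SN^{-\top}$. Therefore
\[
\frac{\det J(W-F)}{\det J(W)}=\det N\,\det(N^{-1}+\Omega)\ge\frac{\det S}{\det N}\ge e^{-\|B_0\|_F^2}.
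\]
Finally, $\|B_0\|_F\le(1+\|W\|^2)\|PBQ\|_F$.
\end{proof}

\subsection{Proof of Theorem \ref{low}}

We may assume $C_2'\le2$. Fix an integer $K\ge6$ such that
\begin{equation}\label{K}
C_\Psi\big(5/(K-1)\big)^{1/p-1}\le c_*/2 .
\end{equation}

\emph{Step 1: parameters and the hard instance.}
Let $c_1\le1/20$ be a small constant, chosen in Step 6. Put
\[
\mu^p=\frac{c_1}{C_1'a^{p/2}},\qquad
\theta_*=\max\big\{(c_1/a)^{2/(2+p)},\ (c_1\mu^{2p})^{2/(2-p)}\big\}.
\]
For the assertion about exact data, put $\mu=0$ instead. Let $d=\lceil ar/\theta_*\rceil$, $\theta=M/(nd)=ar/d$ and $k=Kd$. Then $\theta_*/2\le\theta\le\theta_*$, so at least one of the following holds:
\begin{equation}\label{cases}
\text{(A)}\quad a\theta^{1+p/2}\le c_1,\qquad\qquad\text{(B)}\quad\theta^{1-p/2}\le c_1\mu^{2p}.
\end{equation}
We have $d\le C(c_1)a^2r$ and $n\ge a^5r$. So for large $a_0$ the number $\theta$ is as small as we wish, and
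\begin{equation}\label{dims}
r\le d,\qquad d^2\le nr\le M,\qquad d\le\theta^2n .
\end{equation}

Take independent standard Gaussian matrices $U',V',\Xi,\Xi'\in\R^{n\times d}$ and $U_0,V_0\in\R^{n\times r}$. With $s=1/(160\sqrt\theta)$, define
\[
U=\sqrt{1-\mu^2}\,U'+\mu\Xi,\qquad V=\sqrt{1-\mu^2}\,V'+\mu\Xi',
\]
\[
Y=UV^\top/n,\qquad Y'=U'V'^\top/n,\qquad X_0=sU_0V_0^\top/n .
\]
The signal is $X=X_0+Y$, and the total noise is $e=\A(Y'-Y)$. Thus the decoder sees $\hat y=\A(X_0+Y')$. Set $\epsilon=20\mu\sqrt d$.

By Fubini's theorem we can fix $(\A,\Delta)$ so that, with probability at least $2/3$ over the Gaussian matrices, either $\|e\|_2>\epsilon$ or \eqref{goal} holds. The entries of $Y'-Y$ are centred and uncorrelated, with variance $2\mu^2d/n^2$. So \eqref{power} gives $\E\|e\|_2^2\le4\mu^2d$, and $\|e\|_2\le\epsilon$ with probability at least $0.99$.

Write
\[
\hat X=\Delta(\hat y,\epsilon),\qquad F=\hat X-X_0,\qquad Z=X-\hat X=Y-F,\qquad f_j=\sigma_j(F).
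\]
Let $P,Q$ project onto the top $k$ left and right singular vectors of $F$. They are functions of $w=\A(Y')$ and $(U_0,V_0)$.

With probability at least $0.99$, the following hold. The matrices $U,V,V_0$ have norm at most $2\sqrt n$, and $\sigma_r(X_0)\ge s/2$. The nonzero singular values of $Y$ lie within $\zeta=C\sqrt{d/n}\le C\theta$ of $1$.

Steps 2, 3 and 5 add a few more events, and all our exceptional probabilities sum to less than $1/3$. So there is an outcome on which \eqref{goal} and all these events hold, and the deterministic estimates below refer to it. Since $\|X_{[r]^c}\|_p\le\|Y\|_p$, on this outcome
\begin{equation}\label{succ}
\|Z\|_p^p\le C_2'\|Y\|_p^p+20c_1r\theta^{-p/2}\le5d .
\end{equation}
By Weyl's inequality, $f_{j+d}\le\sigma_j(Z)\le(5d/j)^{1/p}$. With \eqref{K} this yields
\begin{equation}\label{rem}
f_{k+1}\le1,\qquad C_\Psi\|F_{[k]^c}\|_*\le c_*\Theta/2,
\end{equation}
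where $\Theta$ is as in Lemma \ref{scalar}.

\emph{Step 2: the decoder sees only a small corner of $Y$.}
We claim that, with probability at least $0.95$,
\begin{equation}\label{small}
\|PYQ\|_F\le C\theta\sqrt d,\qquad\|PYQ\|\le C\sqrt\theta .
\end{equation}
Let $\bar U$ be the orthogonal projection of $U'$ onto the subspace $\{\A^*(v)V':v\in\R^M\}$ of $\R^{n\times d}$. Given $V'$, the matrix $\bar U$ determines $w$, and $U'-\bar U$ is independent of $\bar U$. Put
\[
\Gamma=\E[\bar U^\top\bar U\mid V']+dI .
\]
Then $\|\Gamma\|\le2n$ and $\tr\Gamma\le M+d^2\le2M$. Replacing $V'$ by $V'O$, with $O$ orthogonal, replaces $\Gamma$ by $O^\top\Gamma O$. So the law of $\Gamma$ is invariant under orthogonal conjugation.

Suppose that $W$ is a centred Gaussian $n\times d$ matrix whose covariance operator is at most the identity, and that $\E W^\top W\preceq K\Gamma$ for a fixed $\Gamma\succeq dI$. For a unit vector $v$, the variable $\|W\Gamma^{-1/2}v\|_2$ has mean at most $\sqrt K$. It is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector. Concentration and a $1/2$-net give
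\[
\mathbb P\big(\|W\Gamma^{-1/2}\|>2\sqrt K+8\big)\le5^de^{-8d}.
\]
Apply this to $\bar U$, conditionally on $V'$. Apply it also to $P(U-\sqrt{1-\mu^2}\,\bar U)$, conditionally on $(V',w,U_0,V_0)$; in that case $\E W^\top W\preceq kI\preceq K\Gamma$. We obtain $\|PU\Gamma^{-1/2}\|\le C$ with probability at least $0.99$.

Symmetrically, $\|QV\Gamma'^{-1/2}\|\le C$ for a matrix $\Gamma'$ with the same properties as $\Gamma$ that is a function of $U'$. Now
\[
nPYQ=(PU\Gamma^{-1/2})\,\Gamma^{1/2}\Gamma'^{1/2}\,(QV\Gamma'^{-1/2})^\top,
\]
and $\Gamma,\Gamma'$ are \emph{independent}. Their means are scalar matrices, so
\[
\E\|\Gamma^{1/2}\Gamma'^{1/2}\|_F^2=\tr(\E\Gamma\,\E\Gamma')\le4M^2/d=4n^2\theta^2d .
\]
By invariance, inserting an independent Haar orthogonal matrix $O$ between the two factors does not change the law of the singular values. A standard Gaussian $d\times d$ matrix has the polar decomposition $\Omega=O|\Omega|$ with independent factors, and $\E|\Omega|$ is a scalar matrix that is at least $c\sqrt d\,I$. So Jensen's inequality and \eqref{chevet} give
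\[
\E\|\Gamma^{1/2}\Gamma'^{1/2}\|\le C\sqrt{nM/d}=Cn\sqrt\theta .
\]
Markov's inequality proves \eqref{small}.

For both choices of $\Psi$, the matrix $\nabla\Psi(Y)-pY$ has rank at most $d$ and norm at most $C\theta$. Hence \eqref{small} also holds with $\nabla\Psi(Y)$ in place of $Y$.

\emph{Step 3: the perturbation creates new singular values.}
This step is needed only when $\mu>0$. Write $F_{[k]}=U_F\operatorname{diag}(f_1,\dots,f_k)V_F^\top$. The matrix $\Xi$ is independent of $(U',U_F)$. Projecting onto the orthogonal complement of their columns shows that $\sigma_d(P^\perp U)\ge\mu\sqrt n/2$ with probability at least $0.99$.

For a unit vector $(x,x')$, the number $t=\|Ux/\sqrt n+U_Fx'\|_2$ then satisfies
\[
t\ge\mu\|x\|_2/2,\qquad t\ge\|x'\|_2-2\|x\|_2 .
\]
Hence $t\ge\mu/7$. The same argument applies to $V$. Since
\[
Y-F_{[k]}=\big[U/\sqrt n,\ U_F\big]\operatorname{diag}(I_d,-f_1,\dots,-f_k)\big[V/\sqrt n,\ V_F\big]^\top,
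\]
we get $\sigma_{d+j}(Z)\ge(\mu/7)^2\min\{f_j,1\}-f_{k+1}$ for $j\le d$. For these $j$ we also have $\sigma_{d+j}(Z)\ge f_{2d+j}\ge f_{k+1}$. Adding the two bounds gives
\begin{equation}\label{leak}
\Theta\ge c\mu^{2p}\sum_{j\le d}\min\{f_j,1\}^p .
\end{equation}

\emph{Step 4: the gain on the tail.}
In case (A), Lemma \ref{corner} and Step 2 give
\[
\Psi(Y)-\Psi(Y-F_{[k]})\le C\theta^2d\le Cc_1r\theta^{-p/2}.
\]

In case (B), split $F_{[k]}=F_1+F_2$, where $F_1$ carries the $k_1$ singular values above $\sqrt\theta$. The Lipschitz property of the gradient and Step 2 give
\[
\Psi(Y)-\Psi(Y-F_2)\le C\sqrt\theta\|F_2\|_*+C\|F_2\|_F^2\le C\sqrt\theta\|F_2\|_* .
\]
Now apply Lemma \ref{corner} at $W=Y-F_2$, with the rank-$k_1$ singular projections of $F_1$. It gives
\[
\Psi(Y-F_2)-\Psi(Y-F_{[k]})\le C(k_1\theta+\|F_2\|_F^2).
\]
Adding these bounds and using \eqref{leak} and (B), we obtain
\[
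\Psi(Y)-\Psi(Y-F_{[k]})\le C\sqrt\theta\sum_{j\le k}\min\{f_j,\sqrt\theta\}
\le CK\theta^{1-p/2}\sum_{j\le d}\min\{f_j,1\}^p\le Cc_1\Theta .
\]

Together with \eqref{rem}, this shows that in both cases
\begin{equation}\label{gain}
\Psi(Z)-\Psi(Y)\ge-(c_*/2+Cc_1)\Theta-Cc_1r\theta^{-p/2}.
\end{equation}

\emph{Step 5: the head is missed.}
Let $v_1,\dots,v_{r+d}$ be the columns of $[V_0,V']$, and let $L_j$ be the map $u\mapsto\A(uv_j^\top)$. Put
\[
S_0=\sum_{j\le r}L_jL_j^\top,\qquad S=\sum_{j\le r+d}L_jL_j^\top .
\]
Given $(V_0,V')$, the vector $n\hat y$ is linear in $(U_0,U')$ and has covariance $S+(s^2-1)S_0$. This matrix dominates $S$ and has the same range. Therefore $\bar U_0=\E[U_0\mid\hat y,V_0,V']$ satisfies
\[
\E\|\bar U_0\|_F^2\le s^2\,\E\tr(S_0S^\dagger)=s^2\frac r{r+d}\,\E\operatorname{rank}S\le s^2\theta nr=\frac{nr}{160^2}.
\]
The equality in the middle uses the exchangeability of the $v_j$.

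Let $P'$ project onto the top $k+r$ left singular vectors of $\hat X$. It is a function of $\hat y$. Given $(\hat y,V_0,V')$, the matrix $U_0-\bar U_0$ is centred with covariance at most the identity. Thus
\[
\E\|P'U_0\|_F^2\le nr/160^2+(k+r)r\le2nr/160^2 .
\]
So, with probability at least $0.99$, we have $\|P'X_0\|_F\le(s/4)\sqrt{r/2}$. For $j=\lceil r/2\rceil$, Weyl's inequality then gives
\[
\sigma_j(P'^\perp X_0)\ge\sigma_r(X_0)-\sigma_{r-j+1}(P'X_0)\ge s/4 .
\]
Moreover, $\|P'^\perp\hat X\|\le f_{k+1}\le1$ and $\|Y\|\le2$. For small $\theta$ it follows that
\begin{equation}\label{head}
\sigma_{\lceil r/2\rceil}(Z)\ge s/4-3\ge s/8\ge t_1 .
\end{equation}

\emph{Step 6: conclusion.}
Insert \eqref{gain} and \eqref{head} into Lemma \ref{scalar}, and note that $d\zeta^2\le Cr$ by \eqref{dims}. With \eqref{succ}, we obtain
\[
(C_2'-1)\|Y\|_p^p\ge(c_*/2-Cc_1)\Theta+(c-Cc_1)r\theta^{-p/2}-Cr .
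\]
The constants $c,C$ here do not depend on $c_1$. Choose $c_1$ small, and then $a_0$ large. Since $\|Y\|_p^p\le2d$, we get
\[
C_2'-1\ge c\,\frac rd\,\theta^{-p/2}\ge c\,\frac{\theta_*^{1-p/2}}a .
\]
Substituting the definition of $\theta_*$ proves both assertions. \qed

\subsection{Proof of Theorem \ref{up}}

Let $R$ be an integer such that $\kappa=r/R$ is small and $n\ge r\kappa^{-5}$, and let $b\ge1$. We construct a scheme with at most $CnR$ measurements and constants
\begin{equation}\label{target}
C_1'=Cb,\qquad C_2'=1+C\kappa\beta,\qquad\text{where }\ \beta=\kappa^{(2-p)/(2+p)}+\kappa^p/b^2 .
\end{equation}
The theorem follows on taking $R=\lfloor M/(Cn)\rfloor$ and $b=C_1'/C$.

\emph{Step 1: the measurements.}
For a large constant $C_0$, chosen last, define $\theta$, $\mu$ and $D$ by
\[
\theta^{1-p/2}=C_0\beta,\qquad\mu^{2p}=\min\{\kappa^p,\beta\},\qquad
D=\big\lceil(R/\theta)\mu^{-2p/(2-p)}\big\rceil .
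\]
For small $\kappa$ we have $\theta\le1$, and
\begin{equation}\label{par}
\theta^{1+p/2}\ge C_0\kappa,\qquad\theta^{1-p/2}\ge C_0\mu^{2p},\qquad
\kappa^p/b^2\le\mu^{2p}\le\kappa^p .
\end{equation}
Also $\theta\ge\kappa$ and $\mu^{-2p/(2-p)}\le1/\kappa$. Hence $R\le D\le2R\kappa^{-2}$, and so $D^2\le4nR$.

Take independent Gaussian objects: a map $\G$ as in Lemma \ref{known}(i) with $q=nR$, matrices $G,H$ of size $n\times R$, and matrices $G',H'$ of size $n\times\lceil CD\rceil$. The entries of each matrix have variance equal to the reciprocal of its number of columns. We measure
\[
\G(X),\qquad XG,\qquad H^\top X,\qquad H^\top XG,\qquad H'^\top XG' .
\]
These are at most $CnR$ numbers. For each block, the sum in \eqref{power} has mean $n^2$. After division by an absolute constant, \eqref{power} holds with probability at least $0.999$. Otherwise we use the zero operator.

Undoing the scaling, the decoder has noisy versions $y_1,Y_2,Y_3,Y_4,Y_5$ of the five blocks. Each has error at most $\nu=C\epsilon$ in the Euclidean or Frobenius norm.

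\emph{Step 2: the decoder.}
Let $X^\circ$ minimize $\|y_1-\G(W)\|_2$ over matrices $W$ of rank at most $2r$. Put
\[
\tilde X=X^\circ+\G^*(y_1-\G(X^\circ)),\qquad\hat\tau=\|(Y_5)_{[2r]^c}\|_F/\sqrt R .
\]
For a matrix $W$, define
\[
\omega(W)=\sum_{r<j\le2r}\sigma_j(W)^p,\qquad
\mathcal S(W)=\sum_{2r<j\le D}\sigma_j(W)^p+D^{1-p/2}\|W_{[D]^c}\|_F^p .
\]
With a large constant $C_*$, the decoder performs three tests:
\[
\text{(T1)}\ \ \nu<\tfrac12\mu\sqrt R\,\hat\tau,\qquad
\text{(T2)}\ \ \omega(\tilde X)\le C_*r\hat\tau^p,\qquad
\text{(T3)}\ \ \mathcal S(Y_5)\le C_*R\hat\tau^p\theta^{p/2-1}.
\]
If any test fails, it outputs $\tilde X_{[2r]}$. Otherwise it sets $\tilde Y_i=(Y_i)_{[3r]^c}$ and outputs
\[
X^\circ+\tilde Y_2L\tilde Y_3,\qquad L=\eta\hat\tau^{-2}\tilde Y_4^\top,\qquad\eta=c_0\theta .
\]
The constants are chosen in the order $C_*$, $c_0$, $C_0$, and then $\kappa$ is taken small.

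\emph{Step 3: a good event that does not involve the noise.}
Fix $X$, and write
\[
\rho=\|X_{[r]^c}\|_p^p,\qquad T=X_{[2r]^c},\qquad\sigma=\|T\|,\qquad\tau=\|T\|_F/\sqrt R .
\]
Let $T_1=X_{[D]}-X_{[2r]}=U\Sigma V^\top$ be a thin singular value decomposition, and put $S_t=\tr\Sigma^t$ and $B'=H'^\top XG'$. With probability at least $0.9$, all of the following hold.

\begin{itemize}
\item[(a)] The map $\G$ has restricted isometry constant at most $\delta$ at rank $6r$, for a small constant $\delta=\delta(p)$. Also $\|\G^*\G(T)-T\|\le C\tau$.

\item[(b)] We have $\frac12\sqrt R\,\tau\le\|B'_{[2r]^c}\|_F\le\frac32\sqrt R\,\tau$ and $c\,\mathcal S(X)\le\mathcal S(B')\le C\rho$.

\item[(c)] For $W\in\{T,T_1\}$, the matrices $WG$, $H^\top W$ and $H^\top WG$ have spectral norm at most $C(\sigma+\tau)$. For $W=X_{[D]^c}$, they have Frobenius norm at most $C\|W\|_F$. For $t\in\{p/2,p\}$, we have $\|H^\top U\Sigma^t\|_F^2+\|\Sigma^tV^\top G\|_F^2\le CS_{2t}$.

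\item[(d)] With $A=V^\top GG^\top V$ and $A'=U^\top HH^\top U$,
\[
\tr(\Sigma^{p+1}A\Sigma A')\ge S_{p+2}-C\sqrt{(\sigma+\tau)^{p+4}S_p}.
\]
\end{itemize}

For (a), use Lemma \ref{known}(i) and, when $T\ne0$, the identity
\[
\G^*\G(T)=\frac{\|\G(T)\|_2^2}{\|T\|_F^2}\,T+\frac{\|\G(T)\|_2}{\sqrt q}\,\Omega^\perp .
\]
Here $\Omega^\perp$ is an independent standard Gaussian matrix projected orthogonally to $T$.

For (b), apply Lemma \ref{known}(ii) on both sides, with $k=2r$ and $k=D$. This compares the Frobenius tails of $B'$ and $X$. A Gaussian matrix with $\lceil CD\rceil$ columns shrinks a fixed $D$-dimensional subspace by a factor of at most $2$, with high probability. Hence $\sigma_j(B')\ge\sigma_j(X)/4$ for $j\le D$. For the upper bound on $\mathcal S(B')$, note that $D\ge4r$ implies $\mathcal S(W)\le3\|W_{[2r]^c}\|_p^p$. Splitting $T$ into rank-one terms gives
\[
\E\|B'_{[2r]^c}\|_p^p\le\E\|H'^\top TG'\|_p^p\le\rho .
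\]

Part (c) follows from \eqref{chevet} and Markov's inequality.

For (d), the products $A_{ij}A'_{ij}$, $i\le j$, are uncorrelated. Their variances are at most $8/R$ for $i=j$, and $1/R^2$ for $i<j$. So the trace has mean $S_{p+2}$ and variance at most
\[
8S_{2p+4}/R+2S_{2p+2}S_2/R^2\le C(\sigma+\tau)^{p+4}S_p .
\]
Chebyshev's inequality gives (d).

The rest of the proof is deterministic, so it covers every admissible noise.

\emph{Step 4: the cases in which a test fails.}
Let $N=X^\circ-X_{[2r]}$ and $e_1=y_1-\G(X)$. Optimality of $X^\circ$ gives $\|\G(N)\|_2^2\le2\langle\G(N),\G(T)+e_1\rangle$. By (a),
\begin{equation}\label{ls}
\|N\|_F\le C\big(\sqrt r(\sigma+\tau)+\nu\big).
\end{equation}
Since $\tilde X-X=(\G^*\G-I)(T-N)+\G^*e_1$, it follows that
\[
\|(\tilde X-X)_{[2r]}\|_F\le C(\sqrt r\,\tau+\delta\sqrt r\,\sigma+\nu).
\]
Now $r\sigma^p\le\omega(X)$ and $\|T\|_p^p=\rho-\omega(X)$. For small $\delta$, Lemma \ref{trunc} and Mirsky's inequality therefore give
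\begin{align}
\|X-\tilde X_{[2r]}\|_p^p&\le\rho-\tfrac12\omega(X)+C(r\tau^p+r^{1-p/2}\nu^p),\label{skip}\\
|\omega(\tilde X)-\omega(X)|&\le\tfrac12\omega(X)+C(r\tau^p+r^{1-p/2}\nu^p).\label{om}
\end{align}

If (T1) fails, then (b) gives $\sqrt R\,\tau\le6\nu/\mu$. By \eqref{par}, $r\tau^p\le Cb\,r^{1-p/2}\nu^p$. So \eqref{skip} yields \eqref{goal} with the constants \eqref{target}.

From now on assume (T1). Then
\[
\tau/3\le\hat\tau\le3\tau,\qquad\nu\le\tfrac32\mu\sqrt R\,\tau\le\tfrac32\sqrt r\,\tau .
\]
If (T2) fails and $C_*$ is large, then \eqref{om} shows that $\omega(X)$ is a large multiple of $r\tau^p$. In that case the right side of \eqref{skip} is at most $\rho$.

Put $\Lambda=R\tau^p\theta^{p/2-1}$. By the choice of $D$,
\begin{equation}\label{Lam}
\Lambda\le D^{1-p/2}(\mu\sqrt R\,\tau)^p\le2\Lambda .
\end{equation}
Mirsky's inequality gives $|\mathcal S(Y_5)-\mathcal S(B')|\le2D^{1-p/2}\nu^p\le C\Lambda$. If (T3) fails and $C_*$ is large, then (b) forces $\rho\ge\Lambda$. Hence
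\[
r\tau^p=\kappa\theta^{1-p/2}\Lambda\le C_0\kappa\beta\rho,
\]
and \eqref{skip} again yields \eqref{goal} with the constants \eqref{target}.

\emph{Step 5: the case in which all tests pass.}
We show that the error is then at most $\rho$. By \eqref{om}, (b) and \eqref{Lam},
\[
\sigma\le C\tau,\qquad S_p\le C\Lambda,\qquad\|X_{[D]^c}\|_F\le C\mu\sqrt R\,\tau .
\]
In particular $S_2\ge R\tau^2/2$ for small $\kappa$. H\"older's inequality $S_2\le S_p^{p/2}S_{p+2}^{1-p/2}$ then gives
\begin{equation}\label{hold}
S_{p+2}\ge c\tau^2\theta\Lambda .
\end{equation}

Put $B=H^\top T_1G$, and write
\[
\tilde Y_2=T_1G+E_2,\qquad\tilde Y_3=H^\top T_1+E_3,\qquad\tilde Y_4=B+E_4 .
\]
By Weyl's inequality and (c), $\|\tilde Y_i\|\le C\tau+\nu/\sqrt r\le C\tau$. Hence also $\|E_i\|\le C\tau$. Moreover,
\[
E_2=\big(X_{[2r]}G-(Y_2)_{[3r]}\big)+\big(X_{[D]^c}G+Y_2-XG\big),
\]
and the first bracket has rank at most $5r$. The same decomposition applies to $E_3$ and $E_4$. Consequently
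\begin{equation}\label{Ei}
\|(E_i)_{[5r]^c}\|_F\le C\mu\sqrt R\,\tau,\qquad\|E_i\|_F\le C\sqrt r\,\tau .
\end{equation}

We have $\|L\|\le C\eta/\tau$, so $\|BL\|\le1/2$ for small $c_0$. Put $L_1=L(I-BL)^{-1}$. Since $H^\top T_1(I-GL\tilde Y_3)=(I-BL)\tilde Y_3-E_3$, we have the identity
\begin{equation}\label{ident}
T_1-\tilde Y_2L\tilde Y_3=(I-E_2L_1H^\top)\,T_1\,(I-GL\tilde Y_3)-E_2L_1E_3 .
\end{equation}
Only the last term can raise the rank, and it is quadratic in the errors. Split $E_2$ and $E_3$ at rank $5r$. This writes $E_2L_1E_3$ as the sum of two matrices. One has rank at most $10r$ and norm at most $C\tau$. The other has rank at most $R$ and, by \eqref{Ei}, nuclear norm at most $C\theta\mu^2R\tau$. Therefore
\begin{equation}\label{last}
\|E_2L_1E_3\|_p^p\le Cr\tau^p+CR\tau^p(\theta\mu^2)^p .
\end{equation}

The first term on the right of \eqref{ident} equals $W_1\Sigma^{1-p}W_2$, where
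\[
W_1=(I-E_2L_1H^\top)U\Sigma^{p/2},\qquad W_2=\Sigma^{p/2}V^\top(I-GL\tilde Y_3).
\]
Apply H\"older's inequality with exponents $2$, $p/(1-p)$ and $2$, followed by the weighted arithmetic--geometric mean inequality. This gives
\[
\|W_1\Sigma^{1-p}W_2\|_p^p\le\tfrac p2\|W_1\|_F^2+(1-p)S_p+\tfrac p2\|W_2\|_F^2 .
\]
Expand the squares, using (c), \eqref{Ei} and $S_{2p}\le C\tau^pS_p$:
\begin{align*}
\|W_1\|_F^2&\le S_p+C\eta\sqrt{r\tau^pS_p}+C\eta^2S_p,\\
\|W_2\|_F^2&\le S_p-2\eta\hat\tau^{-2}\tr(\Sigma^pV^\top G\,\tilde Y_4^\top\tilde Y_3V)+C\eta^2S_p .
\end{align*}
By \eqref{Ei}, $\|\tilde Y_4^\top\tilde Y_3-B^\top H^\top T_1\|_F\le C\sqrt r\,\tau^2$. So the last trace differs from the trace in (d) by at most $C\tau^2\sqrt{r\tau^pS_p}$.

Now use (d), \eqref{hold}, \eqref{last} and $\eta\sqrt{r\tau^pS_p}\le r\tau^p+\eta^2S_p$. We obtain
\[
\|T_1-\tilde Y_2L\tilde Y_3\|_p^p\le S_p-c\eta\theta\Lambda+C\eta^2\Lambda+Cr\tau^p+CR\tau^p(\theta\mu^2)^p .
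\]
By \eqref{ls}, $\|X_{[2r]}-X^\circ\|_p^p\le Cr\tau^p$. By \eqref{par}, both $r\tau^p$ and $R\tau^p(\theta\mu^2)^p$ are at most $\theta^2\Lambda/C_0$. Finally, $S_p+\|X_{[D]^c}\|_p^p\le\rho$. Altogether,
\[
\|X-X^\circ-\tilde Y_2L\tilde Y_3\|_p^p\le\rho-\big(cc_0-Cc_0^2-C/C_0\big)\theta^2\Lambda,
\]
where $c,C$ do not depend on $c_0$ or $C_0$. The bracket is positive when $c_0$ is small and $C_0$ is large. This proves \eqref{target}. \qed

\section{Numerical values}

The table evaluates the formulas of Section 2; no simulation is involved. The first two rows give the exponent of $1/\varepsilon$ in Corollary \ref{cor}. The last row gives
\[
\chi(p)=\max\Big\{0,\ \frac{2-3p-p^2}{4+2p}\Big\}.
\]
By Theorems \ref{low} and \ref{up}, the least noise constant compatible with the exact-data rate $C_2'-1=O(a^{-4/(2+p)})$ grows like $a^{\chi(p)}$.

\begin{center}
\begin{tabular}{l|cccccc}
$p$&$0.1$&$0.3$&$0.5$&$p_*\approx0.562$&$0.7$&$0.9$\\\hline
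exact data&$0.525$&$0.575$&$0.625$&$0.640$&$0.675$&$0.725$\\
perturbed, fixed $C_1'$&$0.909$&$0.769$&$0.667$&$0.640$&$0.675$&$0.725$\\
$\chi(p)$&$0.402$&$0.220$&$0.050$&$0$&$0$&$0$
\end{tabular}
\end{center}

With exact data the exponent decreases as $p$ decreases. Under perturbation it is not monotone, and its minimum $(1+\sqrt{17})/8$ is attained at $p_*$. Here the error metric changes with $p$, so the table compares recovery problems rather than penalties for a single problem.

\section{Conclusion}

For square matrices and $a_0\le M/(nr)\le(n/r)^{1/5}$, we have found the optimal trade-off between the two constants of \eqref{src}, up to factors depending on $p$, over all schemes in the sense of Definition \ref{def}. The excess $C_2'-1$ can be made polynomially small in the oversampling factor. For $p<(\sqrt{17}-3)/2$ and a fixed noise constant, the perturbation determines its order. We have not determined whether a restricted isometry can attain the same trade-off, or what happens for larger $M$ or for rectangular matrices.

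\end{document}
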